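# Worst-Case Order and Distance to Instability in Multiband Control Design with a Free Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiband synthesis when the bands leave some frequency interval unconstrained. Assume that the problem has uniformly bounded solutions frequency by frequency and that the controller is unstructured. Then, for multivariable plants, accuracy $\varepsilon$ can be reached with order $O(\varepsilon^{-1}\log(1/\varepsilon))$, distance to instability at least $\varepsilon^{O(1/\varepsilon)}$, and any fixed stability degree. Neither bound can be improved in general. For a two-band problem with plant $1/(s+1)$, the least order is asymptotic to $(\sqrt3/\pi)\varepsilon^{-1}\log(1/\varepsilon)$, and the best distance to instability over all orders and realizations is $\varepsilon^{(3/4+o(1))/\varepsilon}$. We also treat scalar model matching with references that meet in a corner. As a consequence, rational functions of degree $n$ with poles on one side of the real line approximate $|x|$ on $[-1,1]$ with best error asymptotic to $\lambda/(\pi n)$, where $\lambda\in(0.394,0.409)$ is the norm of an explicit Hankel operator.

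**Keywords:** $H_\infty$-synthesis, multiband design, distance to instability, controller order, rational approximation, Bernstein constant, Hankel operators.

## 1 Introduction

This work concerns the resources a feedback controller $K$ needs in order to come within $\varepsilon$ of the infimum of

$$f(K)=\max_{i=1,\dots,N}\|T_i(K)\|_{I_i},\qquad \|T\|_I=\sup_{\omega\in I}\overline\sigma\big(T(j\omega)\big).\tag{1}$$

The $T_i(K)$ are closed-loop channels, and each band $I_i\subset[0,\infty]$ is a finite union of closed intervals.

Apkarian and Noll [2] minimize (1) locally at fixed controller order. Since $f$ does not enforce stability of the closed-loop state matrix $\mathcal A(K)$, they add a constraint. Their model I bounds from below the distance to instability under complex perturbations,

$$\beta(K)=1/\|T_{\rm stab}(K)\|_\infty,\qquad T_{\rm stab}(K,s)=(sI-\mathcal A(K))^{-1}.$$

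Their model II keeps the closed-loop poles to the left of a line $\operatorname{Re}s=\alpha<0$. They calibrate the two thresholds by $-\alpha\approx\beta$ and raise the question of how the two are related.

We determine the worst-case behavior of both models when some frequency interval belongs to no band.

- If the problem has uniformly bounded pointwise solutions, an unstructured controller of order $O(\varepsilon^{-1}\log(1/\varepsilon))$ with $\beta(K)\ge\varepsilon^{O(1/\varepsilon)}$ reaches accuracy $\varepsilon$, for any fixed $\alpha$ (Theorem 3.1).
- Both bounds are attained by a mixed sensitivity problem whose weight vanishes at the band edge, and we compute both constants (Theorem 5.1). In this problem a fixed pole shift multiplies the order by at most a constant. Model I, on the other hand, loses $(\frac34+o(1))\log\log(1/\beta)/\log(1/\beta)$ even when the order is free.
- In scalar model matching with references that meet in a corner, no weight vanishes, yet the order and $\log(1/\beta)$ still grow like $1/\varepsilon$ (Theorem 6.1).

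The lower bounds hold for every controller, and hence for every synthesis algorithm. They describe worst cases, and we do not claim that typical problems are this hard.

It is classical that accuracy on a band is paid for outside it. The waterbed inequalities [8, 9] force a peak that grows like a power of $1/\varepsilon$ when the plant has unstable zeros. Our growth is exponential or faster, and it occurs for a stable minimum phase plant. The generalized KYP lemma [10] tests band constraints for a given system, but does not say what order is needed to meet them.

The closest earlier work is on bounded extremal problems. Uniform approximation on an arc by $H_\infty$ functions under a bound off the arc, and the blow-up of this bound, are studied in [5]. Sharp convergence rates, including logarithmic ones, were obtained for the least-squares version in [4]. Here we obtain exact constants in the uniform norm, for the degree as well as for the gain. The idea that gain outside a band buys negative group delay inside it is known in physics [12]. Hankel operators were used for lower bounds in $H_2$ rational approximation in [3].

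There is also a consequence for approximation theory. The best error for $|x|$ on $[-1,1]$ in degree $n$ is asymptotic to $0.2801\ldots/n$ for polynomials [6, 16], and to $8e^{-\pi\sqrt n}$ for real rational functions [13, 15]. Corollary 6.2 settles the case of stable rational functions. The root-exponential rate is lost, and Bernstein's constant is replaced by a number between $0.125$ and $0.130$. We know of no earlier determination of this constant.

Section 2 fixes the setting and section 3 proves the general upper bound. Section 4 computes how much phase advance order and gain can provide. The two lower-bound problems are solved in sections 5 and 6.

## Notation

A rational function is *stable* if it is proper and has no pole in $\operatorname{Re}s\ge0$, and *real* if its coefficients are real. Its McMillan degree is written $\deg$. To *symmetrize* $R$ is to replace it by $\frac12(R(s)+\overline{R(\bar s)})$. Hardy spaces refer to the right half-plane, and $\log^+=\max(\log,0)$. The letter $c$ denotes positive constants that may depend on the fixed data and may change from line to line.

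## 2 Multiband design with a free band

Let $G(s)=C(sI-A)^{-1}B$ be a minimal realization with $n\ge1$ states, and let $u=Ky$. Given $\alpha\le0$, choose $F,L$ so that the eigenvalues of $A+BF$ and $A+LC$ lie in $\operatorname{Re}s<\alpha$. The transfer functions of the stabilizing controllers are given by

$$\dot{\hat x}=A\hat x+Bu+L(C\hat x-y),\qquad u=F\hat x+Q(s)(y-C\hat x),\tag{2}$$

with $Q$ real and stable [17]. A controller of order $k$ has $\deg Q\le k+n$. Conversely, (2) has order $n+\deg Q$, and its closed-loop poles are the poles of $Q$ and the eigenvalues of $A+BF$ and $A+LC$.

We take the channels to be built from the plant and stable filters, so that

$$T_i(K)=U_i+V_iQW_i$$

with $U_i,V_i,W_i$ real and stable. No controller can do better than the pointwise value

$$\gamma_0=\sup_{\omega\in\bigcup I_i}\ \inf_X\ \max_{i:\,\omega\in I_i}\overline\sigma\big(U_i(j\omega)+V_i(j\omega)XW_i(j\omega)\big),$$

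where $X$ ranges over complex matrices. We use two hypotheses.

- **Free band:** $\bigcup_iI_i\ne[0,\infty]$.
- **Bounded pointwise solutions:** there is a bounded family $X_\omega$ such that $\overline\sigma(U_i+V_iX_\omega W_i)\le\gamma_0$ at $j\omega$ whenever $\omega\in I_i$.

By compactness, the second holds if $V_i$ has full column rank and $W_i$ has full row rank on $jI_i$, including $\infty$ for an unbounded band. We call such problems *regular*. The hypothesis does not depend on $F,L$, since a different choice changes $Q$ by an affine map that is bounded and boundedly invertible on the axis.

Among the stabilizing controllers with $f(K)\le\gamma_0+\varepsilon$, let $k(\varepsilon)$ be the least order. Let $\beta(\varepsilon)$ be the supremum of $\beta(K)$ over all of them, in all realizations.

**Lemma 1** *Let $Q$ be real, rational and bounded by $M\ge1$ on $\operatorname{Re}s\ge-\delta$, where $0<\delta\le1$. For a suitable minimal realization of $Q$, controller (2) satisfies $\|T_{\rm stab}(K)\|_\infty\le cM/\delta$, with $c$ independent of $Q,M,\delta$.*

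**Proof.** Apply the bounded real lemma [17] to $Q(s-\delta)/(2M)$, and choose coordinates in which the storage function is $|x_Q|^2$. This gives a realization of $Q/(2M)$ whose input $v$ and output $z$ satisfy

$$2\operatorname{Re}\langle x_Q,(A_Q+\delta I)x_Q+B_Qv\rangle+|z|^2\le|v|^2 .$$

If $j\omega x_Q=A_Qx_Q+B_Qv+d$, it follows that $\delta|x_Q|^2+|z|^2\le|v|^2+|d|^2/\delta$. Hence $(v,d)\mapsto(x_Q,2Mz)$ has gain at most $cM/\delta$.

Now $T_{\rm stab}$ maps additive disturbances in the state equations to the states. In the coordinates $(x-\hat x,x_Q,x)$, the loop is a cascade of a fixed stable system, the system just considered, and another fixed stable system. This change of coordinates has a condition number independent of $Q$. □

## 3 A general upper bound

**Theorem 3.1** *Assume a free band and bounded pointwise solutions, and fix $\alpha\le0$. There is $c$ such that, for every small $\varepsilon>0$, some controller $K$ places all closed-loop poles in $\operatorname{Re}s<\alpha$ and satisfies*

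$$f(K)\le\gamma_0+\varepsilon,\qquad \operatorname{order}K\le\frac c\varepsilon\log\frac1\varepsilon,\qquad \beta(K)\ge\varepsilon^{c/\varepsilon}.$$

*In particular, $\gamma_0$ is the infimum of $f$ over stabilizing controllers.*

**Proof.** 1) Put $a=1-\alpha$ and $z=(a-s)/(a+s)$. The set $\pm jI_i$ becomes a finite union $\Gamma_i$ of closed arcs of the circle $z=e^{j\theta}$, and $\Gamma=\bigcup\Gamma_i$ is not the whole circle.

Let $F_i(\theta,X)$ be the value of $\overline\sigma(U_i+V_iXW_i)$ at $\theta$. It is convex in $X$, and Lipschitz in $(\theta,X)$ for bounded $X$. Extend the pointwise solutions $X_\theta$ to negative frequencies by conjugation, and by $0$ off $\Gamma$.

For a large integer $m$ put $\delta=4(\log m)/m$. Define a step function $p$ on the circle as follows. If $\theta'$ lies within $\delta$ of an endpoint of one of the arcs, $p(\theta')$ is that endpoint. Otherwise $p(\theta')$ is a nearest point of a finite grid of mesh at most $\delta$.

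Let $\theta\in\Gamma_i$ and $|\theta'-\theta|\le\delta$. Then $p(\theta')\in\Gamma_i$. In the first case this holds because, for small $\delta$, every endpoint within $2\delta$ of $\Gamma_i$ belongs to $\Gamma_i$. In the second case, $[\theta'-\delta,\theta'+\delta]$ meets $\Gamma_i$ and contains no endpoint, so it lies in $\Gamma_i$. Therefore

$$F_i(\theta,X_{p(\theta')})\le\gamma_0+c\delta .\tag{3}$$

2) We average with a Dolph–Chebyshev kernel [7]. If $\mathsf T_m$ is the Chebyshev polynomial, then

$$\mathsf T_m\big(\cos(\theta/2)/\cos(\delta/2)\big)^2$$

is a nonnegative trigonometric polynomial of degree $m$. It is at most $1$ for $\delta\le|\theta|\le\pi$. It is at least $e^{m\delta/2}/4=m^2/4$ for $|\theta|\le\delta/2$, because $\cos(\delta/4)/\cos(\delta/2)\ge\cosh(\delta/4)$ for small $\delta$. After normalization to integral $1$, its mass outside $[-\delta,\delta]$ is thus $O(1/m)$.

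Let $P$ be the convolution of the normalized kernel with $X_{p(\cdot)}$. It is a trigonometric polynomial of degree at most $m$, bounded independently of $m$. Jensen's inequality and (3) give

$$F_i(\theta,P(\theta))\le\gamma_0+c\,\frac{\log m}m\qquad(\theta\in\Gamma_i).$$

By convexity we may replace $P(\theta)$ by $\frac12(P(\theta)+\overline{P(-\theta)})$, which has real coefficients.

3) It remains to remove the negative powers of $z$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Gamma$. Hence there is a real polynomial $r$ with $r(0)=1$ and $|r|\le1/16$ on $\Gamma$. Put

$$\chi=\sum_{l=0}^m\binom{2m}l r^l(1-r)^{2m-l}.$$

Then $z^m$ divides $\chi$, and the binomial theorem gives $|1-\chi|\le4^m(17/256)^m\le2^{-m}$ on $\Gamma$.

So $Q=\chi P$ is a real matrix polynomial in $z$ of degree at most $cm$, and it yields $f\le\gamma_0+c(\log m)/m$. Its only pole is $s=-a<\alpha$. It is bounded by $e^{cm}$ on the unit circle, hence on $|z|\le2$ after enlarging $c$, and hence on $\operatorname{Re}s\ge-1/3$. Apply Lemma 1, and take $m$ to be a large multiple of $\varepsilon^{-1}\log(1/\varepsilon)$. □

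## 4 Phase advance from order and from gain

From now on the plant has one input and one output, and the bands fill a bounded interval $[0,\Omega]$. For a stable $H$ and $|\omega_*|<\Omega$ define

$$\tau(H,\omega_*)=\frac1\pi\int_{|\omega|>\Omega}\frac{\log^+|H(j\omega)|}{(\omega-\omega_*)^2}\,d\omega .$$

We will see that this number limits the time advance $e^{\tau s}$ that $H$ can imitate near $j\omega_*$. The relevant rates, per state and per unit of logarithmic gain, are

$$\rho_o(\omega)=\frac1{\sqrt{\Omega^2-\omega^2}},\qquad \rho_g(\omega)=\frac1\pi\int_{|t|>\Omega}\frac{dt}{(t-\omega)^2}=\frac{2\Omega}{\pi(\Omega^2-\omega^2)} .$$

**Lemma 2** *(a) Let $H$ be real and stable, with $|H|\le M$ on $j[-\Omega,\Omega]$ and $M\ge1$. If $|\omega_*|\le\Omega/\sqrt2$, then*

$$\tau(H,\omega_*)\le\rho_o(\omega_*)\deg H+\rho_g(\omega_*)\log M .$$

*For the other $\omega_*$ this holds with the first term multiplied by $\Omega^2/(\Omega^2-\omega_*^2)$. For $\omega_*=0$, $H$ need not be real.*

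*(b) For a scalar channel $T(K)=U+VQ$ and every stabilizing $K$,*

$$\tau(T(K),\omega_*)\le\rho_g(\omega_*)\log^+(1/\beta(K))+c,$$

*with $c$ independent of $K$.*

**Proof.** 1) Part (a) uses normal derivatives of Green functions, as do the rational Bernstein inequalities in [11]. The map $s=\Omega(u-1/u)/2$ takes $|u|>1$ onto the complement of $j[-\Omega,\Omega]$ and preserves the sign of the real part. Let $u_l$ correspond to the poles of $H$, with multiplicity. The maximum principle gives

$$\log|H|\le\log M+\mathcal G,\qquad \mathcal G=\sum_l\log\left|\frac{\bar u_lu-1}{u-u_l}\right|\ge0 .$$

The function $\mathcal G$ is bounded and harmonic in $\operatorname{Re}s>0$, and it vanishes on the band. Write $\omega_*=\Omega\sin\phi$ with $|\phi|<\pi/2$. The Poisson formula yields

$$\frac1\pi\int\frac{\mathcal G(j\omega)\,d\omega}{(\omega-\omega_*)^2}=\lim_{x\downarrow0}\frac{\mathcal G(x+j\omega_*)}x=\frac1{\Omega\cos\phi}\sum_l\frac{|u_l|^2-1}{|u_l-e^{j\phi}|^2}.$$

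If $H$ is real, or if $\phi=0$, we may replace each term by its average over $\pm\phi$. Put $r=|u_l|$. Since $\operatorname{Re}u_l<0$, we have $|u_l-e^{\pm j\phi}|^2\ge r^2+1\mp2\operatorname{Im}u_l\sin\phi$. The average is therefore at most

$$\frac{r^4-1}{(r^2+1)^2-4r^2\sin^2\phi}.$$

This is at most $1$ if $\sin^2\phi\le\frac12$, and it is always at most $1/\cos^2\phi$. This proves (a).

2) In any realization of $K$, multiplying the plant block of $T_{\rm stab}$ by $C$ and $B$ gives $G/(1-GK)$. This is a nonconstant affine function of $Q$. Solving for $Q$ gives $|T(K)|\le|R_1|+|R_2|/\beta(K)$ on the axis, with fixed rational functions $R_1,R_2$. Each $\log^+|R_l|$ is integrable against $(\omega-\omega_*)^{-2}$ on $|\omega|>\Omega$, and (b) follows. □

The next lemma shows that both rates can be realized. Let $J$ be a compact interval containing $[-\Omega,\Omega]$ in its interior, and let $\rho>0$ be continuous on $J$. A sequence $g_\nu\in C^\infty(J)$, indexed by integers $\nu\to\infty$, has *local bandwidth $\nu\rho$* if $g_\nu=O(\nu)$ and, for every fixed $r\ge1$,

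$$|g_\nu^{(r)}(\omega)|\le\nu^r\big(c\,\rho(\omega)^r+o(1)\big)\quad\text{uniformly on }J,\tag{4}$$

with $c$ independent of $r$.

**Lemma 3** *Let $g_\nu$ have local bandwidth $\nu\rho$. In each of the following cases there are stable $R_\nu$, each with only one distinct pole, which is real, such that $R_\nu(j\omega)-g_\nu(\omega)\to0$ uniformly on $[-\Omega,\Omega]$.*

*(a) If $\rho<\rho_o$ on $(-\Omega,\Omega)$, one can take $\deg R_\nu\le\nu$.*

*(b) If $\rho<\rho_g$ on $(-\Omega,\Omega)$, one can take $|R_\nu|\le c\nu e^\nu$ on $\operatorname{Re}s\ge-\nu^{-3}/2$.*

**Proof.** 1) We use the Favard–Akhiezer–Krein theorem [1, Ch. V]. A bounded function $g\in C^r(\mathbb R)$ lies within $\pi\nu^{-r}\|g^{(r)}\|_\infty$ of an entire function of exponential type at most $\nu$. If $g$ is $2\pi$-periodic, a trigonometric polynomial of degree less than $\nu$ can be used.

Substitute $\omega=\Omega\cos\theta$ in case (a). In case (b) substitute $\omega=\Omega'\tanh(\pi\theta/2)$, with $\Omega'>\Omega$ close to $\Omega$. In both cases all derivatives of $\omega(\theta)$ are bounded, and $\rho\,|d\omega/d\theta|\le\vartheta$ for some $\vartheta<1$. By (4) and the chain rule,

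$$\Big|\frac{d^r}{d\theta^r}g_\nu(\omega(\theta))\Big|\le\nu^r\big(c\vartheta^r+o(1)\big).$$

As $r$ is arbitrary, the best approximation error tends to $0$.

2) In case (a), the even part of the approximant is a polynomial in $\omega=-js$ of degree less than $\nu$. Replace $s$ by $s/(1+\eta s)$, with $\eta>0$ so small that the values on the band change by at most $1/\nu$.

3) In case (b), the entire approximant $E$ is $O(\nu)$ on $\mathbb R$. By Bernstein's inequality and the Phragmén–Lindelöf principle,

$$|E(\theta)|\le c\nu e^{\nu|\operatorname{Im}\theta|},\qquad |E'(\theta)|\le c\nu^2e^{\nu|\operatorname{Im}\theta|}.$$

The function $\theta(s)=\frac2\pi\operatorname{artanh}(-js/\Omega')$ is analytic in $\operatorname{Re}s>0$ and near the band. In the half-plane it satisfies $|\operatorname{Im}\theta|<1$ and has a limit at infinity.

Hence $E(\theta(s+\nu^{-3}))$ differs from $E(\theta(s))$ by $O(1/\nu)$ on the band. On $\operatorname{Re}s\ge-\nu^{-3}/2$ it is analytic, continuous at infinity and bounded by $c\nu e^\nu$. It is therefore a uniform limit there of polynomials in $1/(s+1)$. □

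## 5 Problem I: mixed sensitivity

Let $G(s)=1/(s+1)$, $S=(1-GK)^{-1}$ and $T=1-S$. We ask for tracking on $[0,1]$, with a weight that fades out at the band edge, and for attenuation on $[1,2]$:

$$f(K)=\max\big\{\|wS\|_{[0,1]},\ \|T\|_{[1,2]}\big\},\qquad w(s)=\frac{s^2+1}{(s+1)^2}.\tag{5}$$

With $F=L=0$ we have $T=-GQ$. The values $T=1$ on $[0,1)$ and $T=0$ on $[1,2]$ show that $\gamma_0=0$ and that the hypotheses of Theorem 3.1 hold.

**Theorem 5.1** *For problem (5), as $\varepsilon\to0$,*

$$k(\varepsilon)\sim\frac{\sqrt3}{\pi\varepsilon}\log\frac1\varepsilon,\qquad \log\frac1{\beta(\varepsilon)}\sim\frac3{4\varepsilon}\log\frac1\varepsilon .$$

Put $\ell=\log(1/\varepsilon)$. Here $\Omega=2$, so $\rho_o(1)=1/\sqrt3$ and $\rho_g(1)=4/(3\pi)$. Both formulas express that the advance needed at $\omega=1$ is $\ell/(\pi\varepsilon)$.

### 5.1 Proof of the lower bounds

1) Let $f(K)\le\varepsilon<1$. Since $|w(j\omega)|\ge1-|\omega|$ on $[-1,1]$,

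$$|1-T(j\omega)|\le\frac{\varepsilon}{1-|\omega|}\quad(|\omega|<1),\qquad |T(j\omega)|\le\varepsilon\quad(1\le|\omega|\le2).\tag{6}$$

We claim that, uniformly over such $K$,

$$\tau(T,1)\ge(1-o(1))\frac{\ell}{\pi\varepsilon}.\tag{7}$$

Otherwise $\tau(T,1)\le t\ell/\varepsilon$ along a sequence $\varepsilon\to0$, with $0<t<1/\pi$. Choose $a>1$ with $t<1/(\pi a)$.

2) Bound $\log|T|$ and $\log|1-T|$ by their Poisson integrals at

$$s=j(1-a\varepsilon)+\varepsilon\zeta/\ell,$$

with $\zeta$ in a compact subset of $\operatorname{Re}\zeta>0$. There are three contributions.

- On $|\omega|>2$ the kernel is $(1+o(1))\operatorname{Re}s/(\pi(\omega-1)^2)$. Each integral receives at most $t\operatorname{Re}\zeta+o(1)$.
- The interval $[1,2]$ has harmonic measure $(1+o(1))\operatorname{Re}\zeta/(\pi a\ell)$, and $[-2,-1]$ has measure $O(\varepsilon)$. By (6), $\log|T|$ receives at most $-\operatorname{Re}\zeta/(\pi a)+o(1)$, and $\log|1-T|$ at most $o(1)$.
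- On $[0,1)$ use the variable $x=(1-\omega)/\varepsilon$, in which the kernel concentrates at $x=a$. The majorants from (6) are $\log(1+1/x)$ and $\log(1/x)$. They are continuous at $a$, integrable at $0$ and bounded above for $x\ge a$. So they contribute at most $\log2+o(1)$ and $-\log a+o(1)$ respectively. The interval $(-1,0)$ adds at most $o(1)$.

By Montel's theorem, a subsequence of the functions $\zeta\mapsto T(s)$ converges to an analytic function $q$ on $\operatorname{Re}\zeta>0$, with

$$|q(\zeta)|\le2e^{(t-1/(\pi a))\operatorname{Re}\zeta},\qquad |1-q(\zeta)|\le a^{-1}e^{t\operatorname{Re}\zeta}.$$

The first inequality shows that $q$ is bounded and tends to $0$ as $\operatorname{Re}\zeta\to\infty$. The second, with the maximum principle for bounded functions, gives $|1-q|\le1/a<1$ everywhere. This contradiction proves (7).

3) The bound on $\beta(\varepsilon)$ now follows from Lemma 2(b). For the order, note that $|wT|\le2$ on the bands and $|w|\ge3/5$ off them. If $K$ has order $k$, Lemma 2(a) applied to $wT$ gives $\tau(T,1)\le k/\sqrt3+c$. □

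### 5.2 Proof of the upper bounds

We build a stable low-pass filter of small degree and then undo its phase lag with Lemma 3. Let $\rho_*$ stand for $\rho_o$ or $\rho_g$. Fix $0<\delta<1/4$ and put

$$\nu=\Big\lceil\frac{\ell}{\pi(1-4\delta)\rho_*(1)\,\varepsilon}\Big\rceil,\qquad \omega_c=1-\delta\varepsilon,\qquad \eta=\varepsilon^{3/2},\qquad b=\ell^2 .$$

1) *The filter.* Using the principal power, define

$$\Theta_+(s)=\Big(\frac{s-j\omega_c+\eta}{s-j\omega_c+b}\Big)^{j\ell/\pi},\qquad \Theta(s)=\varepsilon\,\Theta_+(s)\overline{\Theta_+(\bar s)} .$$

For $|\omega|\le2$ we have $\log|\Theta_+(j\omega)|=-\frac\ell\pi\arctan\frac{\omega-\omega_c}\eta+o(1)$. Hence $|\Theta|\le1+o(1)$ on the bands, and

$$|\Theta(j\omega)|=1+o(1)\quad(|\omega|\le1-2\delta\varepsilon),\qquad |\Theta(j\omega)|=(1+o(1))\varepsilon\quad(1\le|\omega|\le2).\tag{8}$$

The function $\Theta_+$ is analytic and bounded by $1/\varepsilon$ on the sphere slit along $j\omega_c+[-b,-\eta]$. Put

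$$z=\frac{\sqrt{\eta b}-(s-j\omega_c)}{\sqrt{\eta b}+(s-j\omega_c)},\qquad q=\sqrt{\eta/b}=\varepsilon^{3/4}/\ell .$$

The slit lies in $|z|\ge(1+q)/(1-q)$. By Cauchy's estimates, the Taylor polynomial in $z$ of degree $\lceil\varepsilon^{-4/5}\rceil$ approximates $\Theta_+$ on $|z|\le1+q$ with an error smaller than every power of $\varepsilon$. This disk contains the image of $\operatorname{Re}s\ge-\eta/4$.

Using this polynomial in place of $\Theta_+$ gives a real stable $\tilde\Theta$ of degree $o(\nu)$. On $\operatorname{Re}s\ge-\eta/4$ it satisfies $\tilde\Theta-\Theta=o(\varepsilon)$ and $|\tilde\Theta|\le2/\varepsilon$.

2) *The phase correction.* Let $\varphi$ be an even cutoff with values in $[0,1]$, given by a fixed smooth function of $(1-|\omega|)/\varepsilon$. Take $\varphi=1$ for $1-|\omega|\ge(1-\delta)\varepsilon$ and $\varphi=0$ for $1-|\omega|\le(1-2\delta)\varepsilon$. Put

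$$D(s)=\frac{\varepsilon(s+1)}{s^2+\varepsilon s+1},\qquad g(\omega)=\frac{\varphi(\omega)}{\Theta(j\omega)D(j\omega)} .$$

On the axis, $|D|\le c$ and $|wD|\le\varepsilon$. By (8), $g=O(1/\varepsilon)=O(\nu)$.

On the support of $\varphi$ we have $y:=\omega_c-|\omega|\ge(1-3\delta)\varepsilon$. There, with $\psi(\omega)=\log\Theta(j\omega)$,

$$|\psi'|\le\frac\ell{\pi y}+O(\ell),\qquad \psi^{(i)}=O(\ell y^{-i})\ \ (i\ge1),\qquad (\varphi/D)^{(i)}=O(y^{1-i}/\varepsilon)\ \ (i\ge0).$$

Leibniz's rule gives, for $r\ge1$ and with $c$ independent of $r$,

$$|g^{(r)}|\le c\,\frac y\varepsilon|\psi'|^r+O(\ell^{r-1}\varepsilon^{-r})\le c\,\nu|\psi'|^{r-1}+o(\nu^r).$$

Now $|\psi'|/\nu\le\frac{1-4\delta}{1-3\delta}\rho_*(1)+o(1)$, and $\psi'/\nu\to0$ uniformly away from $\pm1$. Choose a positive continuous $\rho$ with $\rho<\rho_*$ on $(-2,2)$ and $\rho(\pm1)>\frac{1-4\delta}{1-3\delta}\rho_*(1)$. Then $g$ has local bandwidth $\nu\rho$ along any sequence $\varepsilon\to0$. Lemma 3 and symmetrization give a real stable $R$ with $R-g=o(1)$ on the bands.

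3) *The controller.* Take $T=\tilde\Theta DR$, that is, $Q=-(s+1)\tilde\Theta DR$. This $Q$ is real and stable. On the bands $DR=O(1)$, so

$$T-\varphi=\Theta D(R-g)+o(\varepsilon).$$

On $[1,2]$, (8) gives $T=o(\varepsilon)$. On $[0,1]$,

$$|wS|\le|w|(1-\varphi)+o(\varepsilon)\le(1-\delta+o(1))\varepsilon .$$

Thus $f(K)\le\varepsilon$ for small $\varepsilon$.

If $\rho_*=\rho_o$, the controller has order at most $\nu+o(\nu)$. If $\rho_*=\rho_g$, then $|Q|\le e^{\nu+o(\nu)}$ on $\operatorname{Re}s\ge-\nu^{-3}/2$, and Lemma 1 gives $\beta(K)\ge e^{-\nu-o(\nu)}$. Letting $\delta\to0$ completes the proof of Theorem 5.1. □

**Remark 5.2** 1) Inverting the second formula shows that model I for (5), with threshold $\beta$ and free order, has value asymptotic to $\frac34\log\log(1/\beta)/\log(1/\beta)$. By Theorem 3.1, model II with free order has value $0$ for every $\alpha$. So no calibration of $\alpha$ against $\beta$ makes the two models agree uniformly in the order.

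2) The subproblems of [2] minimize $\max\{f(K),\mu h(K)\}$, where $h$ is the $H_\infty$ norm of $T_{\rm stab}$ in model I and the larger shifted norm in model II. In both cases a value at most $\varepsilon$ requires $\mu\le\varepsilon\beta(\varepsilon)$. For (5), dividing $\mu$ by a fixed factor at each stage therefore takes at least a constant times $\varepsilon^{-1}\log(1/\varepsilon)$ stages to reach that value, even with free order and global solutions of the subproblems.

## 6 Problem II: model matching

We now turn to regular problems. Let $T(K)=U+VQ$ be a scalar channel such that $V$ has no zero on $j[0,\Omega]$. Let $0=\omega_0<\dots<\omega_N=\Omega$, and let $M_1,\dots,M_N$ be real stable reference models with $M_i(j\omega_i)=M_{i+1}(j\omega_i)$. Put

$$f(K)=\max_i\|T(K)-M_i\|_{[\omega_{i-1},\omega_i]},\qquad d_i=|M_{i+1}'(j\omega_i)-M_i'(j\omega_i)|\quad(1\le i<N).\tag{9}$$

Again $\gamma_0=0$. Let $\lambda$ be the norm of the Hankel operator

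$$(\mathcal H\phi)(t)=\int_0^\infty\frac{\phi(t')\,dt'}{(1+t+t')^2}\qquad\text{on }L^2(0,\infty).$$

Its kernel equals $\int_0^\infty xe^{-x}e^{-xt}e^{-xt'}dx$, so $\mathcal H$ is positive semidefinite. Direct integration gives $\operatorname{Tr}\mathcal H=\frac12$ and $\operatorname{Tr}\mathcal H^2=\frac16$. Hence $\lambda\ge\frac13$ and $\lambda^2\le\frac16\le\lambda^2+(\frac12-\lambda)^2$, which gives

$$0.394<\tfrac14\big(1+3^{-1/2}\big)\le\lambda\le6^{-1/2}<0.409 .$$

**Theorem 6.1** *In problem (9), suppose that some $d_i$ is nonzero. As $\varepsilon\to0$,*

$$\log\frac1{\beta(\varepsilon)}\sim\frac{\lambda}{4\Omega\,\varepsilon}\max_i d_i\,(\Omega^2-\omega_i^2),$$

*and $\varepsilon k(\varepsilon)$ stays between two positive constants. If $\omega_{N-1}\le\Omega/\sqrt2$, then*

$$k(\varepsilon)\sim\frac{\lambda}{2\pi\varepsilon}\max_i d_i\sqrt{\Omega^2-\omega_i^2}.$$

**Proof.** Let $M(\omega)=M_i(j\omega)$ when $|\omega|$ lies in the $i$th band, and use $M_N$ beyond $\Omega$. Let $x_l$ run through the interior edges $\pm\omega_i$. Then

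$$M(\omega)=M_s(\omega)+\sum_l\kappa_l|\omega-x_l|,$$

where $M_s$ has a Lipschitz derivative on $J$, and $|\kappa_l|=d_i/2$ for $x_l=\pm\omega_i$.

1) *Lower bound.* Fix $l$ with $\kappa_l\neq0$, and let $f(K)\le\varepsilon$ with $\varepsilon\to0$. Put $\tau_0=\tau(T,x_l)$ and $\tau=\max\{\tau_0,\varepsilon^{-1/2}\}$. Define $\Phi$ by

$$\log\Phi(s)=(\tau-\tau_0)(s-jx_l)+\frac1\pi\int_{|\omega|>\Omega}\log^+|T(j\omega)|\Big(\frac1{s-j\omega}-\frac1{jx_l-j\omega}\Big)d\omega .$$

Then $|\Phi|\ge1$ in the half-plane. On the axis, $|\Phi|=1$ for $|\omega|<\Omega$ and $|\Phi|=\max\{1,|T|\}$ for $|\omega|>\Omega$. Hence $Y=(T-M(x_l))/\Phi$ is bounded in $H_\infty$, uniformly in $K$. Moreover $\log\Phi(jx_l+z)=\tau z+O(\tau|z|^2)$ near $z=0$, uniformly in $K$.

Take a real $\phi\in C_c^\infty(0,\infty)$ with $\|\phi\|_2=1$, and let $h$ be the square of its Laplace transform. Then $h\in H_1$, $h(jx)$ decays rapidly, and $\int|h(jx)|\,dx=2\pi$. By Cauchy's theorem,

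$$\int_{\mathbb R}\tau\,Y(jx_l+jx/\tau)\,h(jx)\,dx=0 .\tag{10}$$

Frequencies off the bands contribute $o(1)$ to (10), by the decay of $h$. On the bands, split $T-M(x_l)$ into $T-M$ and $M-M(x_l)$. The first part contributes at most $2\pi\varepsilon\tau$ in modulus. By dominated convergence, the contribution of the second tends to

$$\int_{\mathbb R}(\kappa'x+\kappa_l|x|)\,e^{-jx}h(jx)\,dx=-2\kappa_l\langle\mathcal H\phi,\phi\rangle,$$

where $\kappa'$ is the mean of the two slopes of $M$ at $x_l$. The equality holds because, away from $t=0$, the Fourier transforms of $x$ and $|x|$ are $0$ and $-2/t^2$.

Taking the supremum over $\phi$ gives $\liminf\varepsilon\tau\ge|\kappa_l|\lambda/\pi$. Since $\varepsilon\cdot\varepsilon^{-1/2}\to0$, we conclude that

$$\tau(T,\omega_i)\ge(1-o(1))\frac{\lambda d_i}{2\pi\varepsilon}.$$

Lemma 2 now gives all the stated lower bounds.

2) *A decomposition of $|x|$.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=0$ near $0$ and $\chi=1$ for $|t|\ge1$. Put

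$$e_0(x)=-\frac1\pi\int_{\mathbb R}\chi(t)\,t^{-2}e^{jtx}dt .$$

This function is continuous and vanishes at infinity. Since $|x|=\frac1\pi\int(1-\cos tx)t^{-2}dt$, the function $b_0=|x|-e_0$ is smooth, with $b_0''(x)=\frac1\pi\int_{-1}^1(1-\chi(t))\cos tx\,dt$.

By Nehari's theorem [14], the $L^\infty$ distance from $e^{-jx}e_0(x)$ to $H_\infty$ is the norm of its Hankel operator, which is $\lambda/\pi$. The distance to the Laplace transforms of $L^1(0,\infty)$ is the same. Indeed, by the F. and M. Riesz theorem the finite measures annihilating these transforms have densities in $H_1$. They therefore annihilate $H_\infty$, and the Hahn–Banach theorem in $C_0(\mathbb R)$ applies.

Fix $0<\delta<1$. There is thus $\psi\in L^1(0,\infty)$ such that $e_0$ lies within $\lambda/\pi+\delta/2$ of $\int_0^\infty\psi(t)e^{j(1-t)x}dt$. Add the part $\int_0^1$ to $b_0$, and call the sum $b$. The part $\int_1^\infty$ is the Laplace transform of an $L^1$ function, so it lies within $\delta/2$ of a strictly proper stable rational function $h_0$. We obtain

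$$|x|=b(x)+h_0(jx)+e_1(x),\qquad |e_1|\le\lambda/\pi+\delta,\qquad e_1(\pm\infty)=0 .\tag{11}$$

The derivatives $b^{(r)}$, $r\ge1$, are bounded by a single constant, and they vanish at infinity for $r\ge2$.

3) *Upper bound.* Let $\rho_*$ be $\rho_o$ or $\rho_g$, and put $\tau_l=(1-\delta)\nu\rho_*(x_l)$. Let $\tilde M_s$ be the convolution of $M_s$ with an even mollifier of width $\nu^{-2/3}$. Then $\tilde M_s-M_s=O(\nu^{-4/3})$, and $\nu\tilde M_s^{(r)}=o(\nu^r)$ for $r\ge2$. Put

$$g_\nu(\omega)=\frac{\nu}{V(j\omega)}\Big(\tilde M_s(\omega)-U(j\omega)+\sum_l\frac{\kappa_l}{\tau_l}\,b\big(\tau_l(\omega-x_l)\big)\Big),$$

with $J$ so small that $V\ne0$ on $jJ$. By the properties of $b$, this sequence has local bandwidth $\nu\rho$ for every positive continuous $\rho$ with $\rho(x_l)>(1-\delta)\rho_*(x_l)$. Choose such a $\rho$ below $\rho_*$, take $R_\nu$ from Lemma 3, and set

$$Q(s)=\frac{R_\nu(s)}\nu+\sum_l\frac{\kappa_l}{\tau_lV(jx_l)}\,h_0\big(\tau_l(s-jx_l)\big).$$

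Since $h_0$ vanishes at infinity, (11) gives, uniformly on the bands,

$$U+VQ-M=-\sum_l\frac{\kappa_l}{\tau_l}\,e_1\big(\tau_l(\omega-x_l)\big)+o(1/\nu).$$

At each frequency, all terms but the one for the nearest edge are $o(1/\nu)$. Symmetrizing $Q$ does not increase the error, so

$$f(K)\le\frac{\lambda/\pi+\delta+o(1)}{(1-\delta)\nu}\,\max_i\frac{d_i}{2\rho_*(\omega_i)} .$$

For $\rho_*=\rho_o$ the order is at most $\nu+O(1)$. For $\rho_*=\rho_g$ we have $|Q|\le ce^\nu$ on $\operatorname{Re}s\ge-\nu^{-3}/2$, and Lemma 1 gives $\beta(K)\ge e^{-\nu-o(\nu)}$. Let $\delta\to0$. □

**Corollary 6.2** *Let $E_n$ be the infimum of $\max_{-1\le x\le1}\big||x|-r(x)\big|$ over proper complex rational functions $r$ of degree at most $n$ with all poles in $\operatorname{Im}x>0$. Then $nE_n\to\lambda/\pi$.*

**Proof.** With $s=jx$, these are the stable functions. Apply the preceding proof with $\Omega=1$, $U=0$, $V=1$ and $M(\omega)=|\omega|$, so that there is one edge $x_1=0$ with $\kappa_1=1$. Step 1) and Lemma 2(a) at $\omega_*=0$ do not require real coefficients. □

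## 7 Conclusion

With a free band and bounded pointwise solutions, unstructured controllers approach the pointwise optimum of a multiband problem at any fixed stability degree. In the worst case, both the order and the logarithm of the inverse distance to instability grow exactly like $\varepsilon^{-1}\log(1/\varepsilon)$. For regular problems the worst case lies between $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$, and we have not decided whether the logarithm can occur there. Problems whose bands cover the whole axis, such as the double integrator example of [2], are not covered by these results.
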